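# Between Weak and Strong Revelations: A Trichotomy for POMDPs with Parity Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost-sure parity is decidable for *strongly revealing* partially observable Markov decision processes (POMDPs), in which every transition can announce its target. It is undecidable for *weakly revealing* ones, in which the state is merely known infinitely often. We locate the frontier between the two. A single state that is never announced already causes undecidability. More generally, we classify weakly revealing POMDPs by their *dark language*: the words observable along transitions that cannot announce their target. If this language is finite, the belief-support algorithm remains exact. If it grows polynomially with degree $d\ge1$, the problem is Turing equivalent to testing whether a $d\times d$ determinant of logarithms of positive algebraic numbers vanishes. If it grows exponentially, the problem is undecidable. Linear growth is therefore decidable, while quadratic growth is equivalent to an open problem that the four exponentials conjecture would settle.

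## 1 Introduction

In a POMDP, an agent controls a finite stochastic system that it perceives only through signals. No algorithm can decide whether the agent can satisfy a parity objective with probability 1 (Baier, Größer, and Bertrand 2012). Belly et al. (2025) proposed to recover decidability through *revelations*, which are moments when the agent knows the current state. If every transition has a chance of announcing its target, they solve all parity objectives on a finite abstraction, the belief-support MDP. If revelations are only guaranteed to recur, they prove undecidability for priorities $\{1,2,3\}$.

The strong hypothesis, which also underlies later quantitative algorithms (Asadi et al. 2026a,b), tolerates no blind spot in the sensors. We ask **how much of a POMDP can be exempted from it**.

Call a transition *dark* if it cannot announce its target. The words of actions and signals that label paths of dark transitions form a regular language. Its growth rate answers the question.

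| Dark words of length at most $n$ | Almost-sure parity, weakly revealing POMDPs | Belief-support MDP |
|---|---|---|
| empty word only (Belly et al.) | EXPTIME-complete | exact |
| $O(1)$ | EXPTIME-complete | exact |
| $\Theta(n)$ | decidable | incomplete |
| $\Theta(n^d)$, $d\ge2$ | equivalent to zero-testing $d\times d$ determinants of logarithms | incomplete |
| exponentially many | undecidable | incomplete |

**Our contributions.**

- We show that the strongly revealing hypothesis cannot be waived for even one state. With one such state, almost-sure parity is undecidable and reachability values cannot be approximated.
- We prove the lower bounds of the table for every factor-closed regular language of the given growth, taken as a bound on the dark language.
- We give matching algorithms for weakly revealing POMDPs. For $d\ge2$ they use an oracle for the determinant problem. The equivalences are unconditional, and under Schanuel's conjecture undecidability starts exactly at exponential growth.

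**Outline.** Section 2 fixes notation and Section 3 states the classification. Sections 4 and 5 give the lower and upper bounds. Sections 6 and 7 discuss related works and perspectives. The longer proofs are in the appendix.

## 2 Preliminaries

Logarithms are in base 2. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that may depend on the instance, and $f\asymp g$ if moreover $g\lesssim f$.

### 2.1 POMDPs

A POMDP $\mathcal P=(Q,A,S,\delta,q_0)$ has finite sets of states, actions and signals. For each state $q$ and action $a$, $\delta(q,a)$ is a rational distribution on $S\times Q$. Let $\beta$ be the least nonzero probability in $\delta$.

A *letter* is a pair $(a,s)\in A\times S$. A *strategy* maps words of letters to distributions on actions. Every strategy is a mixture of pure ones. Given priorities on states, a play is *winning* if the largest priority seen infinitely often is even. A strategy is *almost sure* if it wins with probability 1.

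We use the conditional Borel–Cantelli lemma: for events $E_n$ adapted to a filtration $(\mathcal F_n)$, almost surely, infinitely many occur if and only if $\sum_n\mathbb P(E_n\mid\mathcal F_{n-1})=\infty$.

### 2.2 Belief supports and revelations

For $B\subseteq Q$, the *support* $B\cdot w$ is the set of endpoints of paths from $B$ labelled by the word $w$. A *revelation* occurs when the current support is a singleton. The POMDP is *weakly revealing* if, from $\{q_0\}$, every strategy almost surely produces infinitely many revelations. A *round* runs from one revelation to the next.

A signal *announces* $q$ if it is emitted only on entering $q$. A *transition* is a triple $(q,a,q')$ of positive probability. It is *lit* if it can emit a signal announcing $q'$, and *dark* otherwise. The POMDP is *strongly revealing* if all transitions are lit.

Under action $a$, the *belief-support MDP* moves from $B$ to a uniformly chosen nonempty support of the form $B\cdot(a,s)$. Each support has the largest priority of its states. We use the following results.

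**Fact 1** (Belly et al. 2025). *If a POMDP is weakly revealing and its belief-support MDP has an almost-sure strategy, then the POMDP has a finite-memory almost-sure strategy. For strongly revealing POMDPs, almost-sure parity is EXPTIME-complete.*

### 2.3 Determinants of logarithms

The problem $\mathrm{LogDet}_d$ asks, given positive real algebraic numbers $(\alpha_{ij})_{i,j\le d}$, whether $\det(\log\alpha_{ij})=0$. It is trivial for $d=1$. For $d=2$ it amounts to testing the equality of two quotients of logarithms, for which no algorithm is known (see Chistikov et al. 2022, Section 1).

A nonzero determinant can be certified numerically. To certify a zero, one can search for multiplicative relations among the $\alpha_{ij}$ that force it. Schanuel's conjecture implies that such relations always exist, and the four exponentials conjecture implies it for $d=2$ (see Waldschmidt 2000, Chapter 1). So $\mathrm{LogDet}_d$ is decidable under these conjectures.

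## 3 The dark language

**Definition 1.** A word is *dark* if it labels a path made only of dark transitions, starting from any state. The set of dark words is the *dark language*.

This language is regular and closed under factors. It consists of the empty word exactly when the POMDP is strongly revealing. It is finite exactly when the dark transitions form no cycle.

A nonempty regular language has *degree* $d$ if it has $\Theta(n^d)$ words of length at most $n$. Its growth can be read from its trim deterministic automaton (Szilard et al. 1992). If two distinct simple cycles share a state, the growth is exponential. Otherwise, the degree is the largest number of cycles met by one path.

For a language $L$, let $\mathcal C(L)$ be the class of weakly revealing POMDPs whose dark language is contained in $L$. Their lit transitions may use any actions and signals. Let $\mathrm{AS}(L)$ be the problem of deciding whether a POMDP in $\mathcal C(L)$, given with priorities, has an almost-sure strategy.

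**Theorem 1.** *Let $L$ be a nonempty factor-closed regular language over a finite set of letters.*

1. *If $L$ is finite, a POMDP in $\mathcal C(L)$ has an almost-sure strategy if and only if its belief-support MDP has one, and $\mathrm{AS}(L)$ is EXPTIME-complete.*
2. *If $L$ has degree $d\ge1$, then $\mathrm{AS}(L)$ is Turing equivalent to $\mathrm{LogDet}_d$.*
3. *If $L$ has exponential growth, then $\mathrm{AS}(L)$ is undecidable.*

*In cases 2 and 3, the lower bounds hold for priorities $\{1,2,3\}$. Moreover, some POMDP in $\mathcal C(L)$ has an almost-sure strategy, but none with finite memory and none in its belief-support MDP.*

## 4 Lower bounds

### 4.1 From weighted automata to POMDPs

Our weighted automata have nonnegative rational initial and transition weights, and a set of final states. We write $\mathcal A(w)$ for the total weight of the accepting paths labelled $w$.

Let $\mathcal A_\top$ and $\mathcal A_\bot$ be weighted automata over a nonempty set of letters, and fix a rational $\eta\in(0,1)$. We build a POMDP whose states are those of the two automata, together with $q_0$, $\top$ and $\bot$. State $\top$ has priority 2, state $\bot$ has priority 3, and all others have priority 1. Every state outside $\mathcal A_\top$ gets a fresh signal announcing it.

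Give $q_0$ the outgoing transitions of the initial states of both automata, multiplied by their initial weights. Choose a rational $\kappa>0$ small enough for the rules below.

- Under action $a$, a weighted transition $q\to q'$ with label $(a,s)$ and weight $\theta$ is taken with signal $s$ with probability $\kappa\theta$.
- If $q'$ is in $\mathcal A_\bot$, this transition is also taken with the signal announcing $q'$, with probability $\kappa\theta/\eta$.
- The remaining probability, which is at least $1/2$, leads to $q_0$.
- A fresh action $\mathsf{check}$ sends the final states of $\mathcal A_\top$ to $\top$, those of $\mathcal A_\bot$ to $\bot$, and all other states to $q_0$.
- From $\top$ and $\bot$, every action leads to $q_0$. The states $q_0,\top,\bot$ are always announced.

This POMDP is weakly revealing, and every nonempty dark word labels a path of $\mathcal A_\top$.

**Lemma 1.** *This POMDP has an almost-sure strategy if and only if no constant $K$ satisfies $\mathcal A_\top(w)\le K\mathcal A_\bot(w)$ for all nonempty words $w$.*

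*Proof.* Consider one excursion from $q_0$ back to $q_0$, conditionally on the past. Let $\pi(w)$ be the probability that the strategy, when given the signals of $w$, plays the actions of $w$ and then $\mathsf{check}$. Summing over nonempty words,
$$\mathbb P(\top)=\sum_w\pi(w)\kappa^{|w|}\mathcal A_\top(w),\qquad \mathbb P(\bot)\ge\sum_w\pi(w)\kappa^{|w|}\mathcal A_\bot(w).\tag{1}$$
If $K$ exists, then $\mathbb P(\top)\le K\,\mathbb P(\bot)$. By Borel–Cantelli, almost every play that visits $\top$ infinitely often also visits $\bot$ infinitely often. So every strategy loses.

Otherwise, choose words $w_j$ with $\mathcal A_\top(w_j)>2^j\mathcal A_\bot(w_j)$. In stage $j$, play the actions of $w_j$ and then $\mathsf{check}$. If a signal deviates from $w_j$, wait for $q_0$ without checking. Repeat until $\top$ or $\bot$ is seen. The stage ends almost surely, and it ends in $\bot$ with probability at most $2^{-j}$. This strategy is almost sure. ∎

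**Example 1.** An infinite factor-closed regular language $L$ contains $u^*$ for some nonempty word $u$. Take two cycles reading $u$, with $\mathcal A_\top(u^n)=1$ and $\mathcal A_\bot(u^n)=2^{-n}$. The resulting POMDP is in $\mathcal C(L)$ and has an almost-sure strategy.

A finite-memory strategy has finitely many ways of playing an excursion. By (1), each has $\mathbb P(\top)=0$ or $\mathbb P(\bot)>0$. Hence $\mathbb P(\top)\le K\,\mathbb P(\bot)$ for some $K$, and the strategy loses. By Fact 1, the belief-support MDP has no almost-sure strategy.

### 4.2 Undecidability with one hidden state

**Theorem 2.** *Fix a rational $\eta\in(0,1)$. Consider weakly revealing POMDPs with two actions in which every transition announces its target with conditional probability at least $1-\eta$, except for the transitions into one state. On this class:*

1. *almost-sure parity with priorities $\{1,2,3\}$ is undecidable;*
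2. *no algorithm distinguishes reachability value $1$ from reachability value at most $\eta$.*

Here the value is the supremum, over strategies, of the probability of reaching a given target.

*Proof.* It is undecidable whether a probabilistic automaton accepts some word with probability greater than $1/2$ (Paz 1971). Let $r(w)$ be its rejection probability. Make the rejecting states final, and add a letter $\#$ leading from them to the initial state with weight 2. This gives an automaton with
$$\mathcal A_\bot(w_1\#\cdots\#w_m)=\tfrac12\prod_i 2r(w_i).$$
If some $r(w)<1/2$, these weights have infimum 0. Otherwise they are all at least $1/2$.

Let $\mathcal A_\top$ have one state and give weight 1 to every word. View the letters as the signals of a single action. Lemma 1 gives the first claim.

For the second, make $\top$ and $\bot$ absorbing and multiply $\mathcal A_\bot$ by $2/\eta$. If the infimum is 0, stage $j$ alone reaches $\top$ with probability at least $1-2^{-j}$. Otherwise, summing (1) over excursions bounds the probability of reaching $\top$ by $\eta$. ∎

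*Proof of Theorem 1(3).* A factor-closed regular language of exponential growth contains $\{u,v\}^*$ for two distinct words $u,v$ of equal length. Encode the letters of the previous proof by distinct words of $\{u,v\}^m$, for $m$ large enough. Subdivide the transitions of both automata accordingly. The POMDP is then in $\mathcal C(L)$, and Lemma 1 applies as before. ∎

### 4.3 Hardness for polynomial growth

A *Perron number* is a real algebraic integer, at least 1, that exceeds the moduli of its other conjugates. Every Perron number is the spectral radius of a primitive nonnegative integer matrix (Lind 1984).

**Proposition 1.** *If $L$ is factor-closed, regular and of degree $d\ge1$, then $\mathrm{LogDet}_d$ Turing reduces to $\mathrm{AS}(L)$ with priorities $\{1,2,3\}$.*

*Proof.* A real $d\times d$ matrix $\Lambda$ is invertible if and only if its image meets every open orthant. Indeed, if $y^{\mathsf T}\Lambda=0$ with $y\neq0$, the image misses any open orthant whose closure contains $y$.

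Changing the signs of rows and columns keeps the entries logarithms of algebraic numbers. It therefore suffices to answer $4^d$ questions of the following type: given $\Lambda=(\log\alpha_{ji})$, is there $x\ge0$ such that all entries of $\Lambda x$ are negative? By scaling and rounding $x$, this is equivalent to
$$\inf_{n\in\mathbb N^d}\ \sum_j\prod_i\alpha_{ji}^{n_i}=0,\tag{2}$$
and one may require all $n_i\ge1$.

Let $\mathbb K\subseteq\mathbb R$ be the number field generated by the $\alpha_{ji}$. It is dense in $\mathbb K\otimes\mathbb R$, so some $\theta\in\mathbb K$ is close to 1 while its images under all other embeddings are close to 0. After multiplying $\theta$ by a suitable integer, $\theta$ and all the $\theta\alpha_{ji}$ are Perron numbers. By enumeration, we find primitive integer matrices $M$ and $M_{ji}$ such that the spectral radius of $M_{ji}$ is $\alpha_{ji}$ times the spectral radius $\theta$ of $M$.

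In the trim deterministic automaton of $L$, keep a simple accepting path that meets $d$ cycles, together with these cycles. Mark one edge on each cycle. For an accepted word $w$, let $n_i$ count the uses of the $i$-th marked edge. Every vector of positive integers occurs.

Take the product of this automaton with $d$ registers, and apply $M$ to register $i$ on the $i$-th marked edge. All register values are initial and final. This defines $\mathcal A_\top$, and Perron–Frobenius gives $\mathcal A_\top(w)\asymp\prod_i\theta^{n_i}$. Using the $M_{ji}$ instead, and taking a disjoint union over $j$, gives
$$\mathcal A_\bot(w)\asymp\sum_j\prod_i(\theta\alpha_{ji})^{n_i}.$$
The associated POMDP is in $\mathcal C(L)$. By Lemma 1, it has an almost-sure strategy exactly when (2) holds. ∎

## 5 Upper bounds

Throughout this section and Appendices A and B, $\mathcal P$ is weakly revealing.

### 5.1 A characterization of almost-sure winning

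Let $W$ be a set of nonempty supports. An action $a$ is *allowed* at $B\in W$ if every nonempty $B\cdot(a,s)$ is in $W$. We call $W$ an *arena* if it contains $\{q_0\}$, is closed under nonempty subsets, and has an allowed action at each member.

A strategy is *allowed from $B$* if, started at $B$, it uses only allowed actions. It is then allowed from every nonempty subset of $B$. A state $p$ is an *anchor* if $\{p\}$ is reachable from $\{q_0\}$ by allowed actions.

Let $R\subseteq Q$ be nonempty, let $F$ be its states of largest priority, and let $U$ be a set of anchors in $R$. Start from $\{p\}$, for an anchor $p\in R$. Step $i\ge1$ is a *hit* if it enters $F$ or produces a support $\{u\}$ with $u\in U$. For an allowed strategy, define:

- its *gain*, the probability that some step $i$ of the first round is a hit and the first $i-1$ letters form a dark word;
- its *risk*, the probability of ever leaving $R$.

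**Definition 2.** The anchor $p$ *links to* $U$ in $R$ if, for every $K$, some allowed strategy has $\mathrm{gain}>K\cdot\mathrm{risk}$. The set $R$ is *good* if its largest priority is even and its anchors can be ordered so that each links to the set of its predecessors.

**Proposition 2.** *A weakly revealing POMDP has an almost-sure strategy if and only if it has an arena in which, from every anchor, allowed actions can lead to the revelation of a state belonging to a good set.*

The proof is in Appendix A. The main difficulty is to show that the gain may be restricted to dark words. One cannot simply cut a play at every lit transition, since the same risk could then be charged to unboundedly many pieces. We instead cover the play with overlapping windows, of which at most $|Q|$ are open at any time.

### 5.2 Completeness for finite dark languages

**Proposition 3.** *If the dark language is finite and $\mathcal P$ has an almost-sure strategy, then so does its belief-support MDP.*

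The proof is in Appendix B. With finitely many dark words, an arbitrarily small risk can be made zero.

A finite dark language implies weak revelations by itself, since lit transitions then occur with bounded gaps. So the belief-support MDP is exact whenever every cycle contains a lit transition.

### 5.3 An algorithm for polynomial growth

Dark words of degree $d$ are described by at most $d$ loop counts. A link need not be witnessed by single words, because one early risk may be repaid by many later branches. We account for this by making the loop counts random.

Let $x=(x_1,\dots,x_k)$ be a finitely supported random vector in $\mathbb Z^k$. Its $i$-th *surprisal* is the random variable
$$h_i=-\log\mathbb P(x_i\mid x_1,\dots,x_{i-1}).$$
Write $\lg t=\log(1+|t|)$.

**Definition 3.** A *form* is an expression
$$\sum_{i=1}^k\big(\ell_ix_i+e_i\lg x_i-b_ih_i\big),$$
where $\ell_i$ is the logarithm of a positive algebraic number, $e_i\in\mathbb Z$ and $b_i\in\{0,1\}$. A *system* is a finite set of forms. A *solution* is a sequence of random vectors along which every form tends to $-\infty$ in probability.

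**Example 2.** Consider the forms $x_1-x_2-x_3$, $\ -x_1+x_2+x_3-h_2$, $\ -x_2$ and $-x_3$. The first two add up to $-h_2$, so no solution is deterministic. A solution is given by $x_1=3n$, $x_2$ uniform in $[n,2n)$, and $x_3=x_1-x_2+\lfloor\frac12\log n\rfloor$.

**Proposition 4.** *Suppose the dark language has degree at most $d$. Given $W,R,U,p$, one can compute finitely many systems in at most $d$ variables such that $p$ links to $U$ in $R$ if and only if one of them has a solution.*

**Proposition 5.** *With an oracle for $\mathrm{LogDet}_d$, one can decide whether a system in at most $d$ variables has a solution.*

These are proved in Appendices B and C.

*Proof of Theorem 1.* Item 1 follows from Proposition 3 and Fact 1, since almost-sure parity in MDPs is decidable in polynomial time. In item 2, hardness is Proposition 1. For the converse reduction, enumerate the arenas, sets and orders of Proposition 2, and decide each link by Propositions 4 and 5. Item 3 was proved in Section 4.2, and the last claim is Example 1. ∎

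**Corollary 1.** *Let $d\ge1$. Consider the problem of deciding whether $\mathcal A_\top\le K\mathcal A_\bot$ for some $K$, when the words of positive $\mathcal A_\top$-weight form a language of degree at most $d$. It is Turing equivalent to $\mathrm{LogDet}_d$.*

*Proof.* Hardness was shown in the proof of Proposition 1. Conversely, trim $\mathcal A_\top$. Every path label extends to an accepted word by boundedly many letters, so the path labels have degree at most $d$. Test the empty word directly, and apply Lemma 1 and the algorithm above. ∎

## 6 Related works

Belly et al. (2025) introduced both classes of revealing POMDPs. We borrow two of their devices: the strategy in stages with summable errors (Lemma 1), and the game on pairs of supports (Lemma 2). Their undecidability proof hides an entire probabilistic automaton, whereas in Theorem 2 all states of the automaton can be announced. Restricting to actions that preserve winning supports is classical (Baier, Größer, and Bertrand 2012).

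For strongly revealing POMDPs, Asadi et al. (2026a) decide limit-sure parity and approximate parity values, and Asadi et al. (2026b) approximate long-run average values. The target in Theorem 2 is absorbing, so none of these three results survives one hidden state. Chatterjee, Chmelík, and Tracol (2016) decide almost-sure parity in all POMDPs under finite-memory strategies. By Example 1, their algorithm does not solve $\mathrm{AS}(L)$ for any infinite $L$.

The comparison in Lemma 1 is the *big-O problem* of Chistikov et al. (2022), and the pumping argument in Theorem 2 follows their undecidability proof. For languages of polynomial growth, they prove decidability under Schanuel's conjecture, using the estimates on matrix powers that we also use. They note that their algorithm implicitly compares quotients of logarithms. Corollary 1 replaces the conjecture by an equivalence in each degree. Our upper bound must also handle strategies that branch on signals, which is why surprisals appear. Schanuel's conjecture likewise arises for finitely ambiguous probabilistic automata (Daviaud et al. 2018).

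## 7 Perspectives

Among restrictions on the dark language of weakly revealing POMDPs, the belief-support algorithm extends exactly to the finite languages. Unconditional decidability extends to linear growth, and going further requires an algorithm for $\mathrm{LogDet}_2$.

We have not determined the complexity of the linear case. Our upper bounds also rely on weak revelations, and we do not know whether the classification holds without them.

## A Additional details for Section 5.1

Fix an arena $W$ and a set $R$. Let $X$ be the first time the state is outside $R$, and let $N=3^{|Q|}$.

For $\emptyset\ne B'\subseteq B\in W$, say that $B'$ is *safe in* $B$ if some strategy allowed from $B$ ensures $X=\infty$ from every state of $B'$. For a vector $\mu\ge0$ vanishing outside $B$, put
$$\rho_B(\mu)=\max_{B'\text{ not safe in }B}\ \min_{q\in B'}\mu(q),$$
with $\max\emptyset=0$. Write $\mathbb P^\sigma_\mu=\sum_q\mu(q)\mathbb P^\sigma_q$, where $\mathbb P_q^\sigma$ is the law of the play from $q$ under $\sigma$.

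**Lemma 2.**

- *(a) Every $\sigma$ allowed from $B$ satisfies $\mathbb P^\sigma_\mu(X\le N)\ge\beta^N\rho_B(\mu)$.*
- *(b) Some $\sigma$ allowed from $B$ satisfies $\mathbb P^\sigma_\mu(X<\infty)\le|Q|\rho_B(\mu)$.*
- *(c) There are $C$ and $\gamma<1$ such that, from every anchor and under every strategy, the round lasts more than $n$ steps with probability at most $C\gamma^n$.*

*Proof.* Consider the following game on pairs $(B',B)$. The agent picks an action allowed at $B$, an opponent picks a signal possible from $B'$, and both sets are updated. There are fewer than $N$ pairs.

If $B'$ is not safe, the opponent forces the first component to contain a state outside $R$ within $N$ moves. So under any pure allowed strategy, some path from $B'$ of length at most $N$ leaves $R$. This proves (a) for pure strategies, and hence for mixtures.

For (b), the set $\{q:\mu(q)>\rho_B(\mu)\}$ is empty or safe. Use a strategy that keeps it in $R$.

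For (c), play the same game with all actions from $(\{q\},B)$, where $B$ is reachable and $q\in B$. By weak revelations, the agent cannot prevent the second component from becoming a singleton again. So, after any history, a revelation occurs within $N$ steps with probability at least $\beta^N$. ∎

Fix a starting anchor $p\in R$. Let $\mu_w(q)$ be the total probability of the paths from $p$ to $q$ labelled $w$ whose states, except possibly the last, are in $R$.

Let $\sigma$ be allowed from $\{p\}$, and let $\theta$ be an almost surely finite stopping time of the observed word. Follow $\sigma$ until $\theta$. Then switch to the strategy of (b) for $\mu_w$, where $w$ is the word observed. By (a) and (b), the resulting allowed strategy satisfies
$$\mathrm{risk}\le C_0\,\mathbb P_p^\sigma(X\le\theta+N),\qquad C_0=|Q|\beta^{-N}.\tag{3}$$

**Lemma 3.** *Suppose that no anchor of $R\setminus U$ links to $U$ in $R$. Then there is $C$ such that every allowed strategy from such an anchor satisfies*
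$$\mathbb P(\text{some step enters }F)\le C\,\mathbb P(X<\infty).$$

*Proof.* Choose $K$ with $\mathrm{gain}\le K\cdot\mathrm{risk}$ for all allowed strategies from all anchors of $R\setminus U$. Write the play as $r_0w_1r_1w_2\cdots$, where the $r_i$ are states and the $w_i$ are letters. Any state entered by a lit transition is an anchor, since that transition could have announced it.

*Windows.* For $0\le t\le i$, let $Z(t,i)$ be the set of endpoints of dark paths labelled $w_{t+1}\cdots w_i$. Thus $Z(i,i)=Q$. Put $Z(-1,i)=\emptyset$. These sets increase with $t$.

Call $t$ *alive at* $i$ if $Z(t-1,i)\ne Z(t,i)$. At most $|Q|$ times are alive at $i$. A time $t\le i$ that is not alive at $i$ is never alive later, because both sets undergo the same updates.

Let $\tau_t$ be the first $j\ge t$ such that $j=0$ or step $j$ is lit. If $t$ is alive at $\tau_t$, compute a fresh support starting from $\{r_{\tau_t}\}$. Continue up to the first time at which $t$ is not alive. Cut this interval whenever the fresh support is a singleton, and call the pieces $[b,e]$ the *windows* of $t$.

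Each window starts at an anchor, and its letters, except possibly the last, form a dark word. Hits at steps in $(b,e]$ are defined using the fresh support.

Each time $j$ satisfies $b\le j<e$ for at most $|Q|$ windows. Hence at most $|Q|(N+1)$ windows satisfy $b<X\le e+N$.

*Few windows contain a hit.* Call a window *useful* if $b<X$ and $r_b\notin U$. Condition on the full history up to the start $b$ of a useful window. The continuation of the strategy is allowed from $\{r_b\}$, and $e$ is a stopping time of the subsequent letters. By (3), the conditional probability of a hit in the window is at most $KC_0$ times that of $b<X\le e+N$.

Let $H$ be the number of useful windows containing a hit. Summing over windows gives
$$\mathbb E[H]\le KC_0|Q|(N+1)\,\mathbb P(X<\infty).$$

*Entering $F$ produces a hit.* Let $i$ be the first step that enters $F$ or takes a lit transition into $U$. Suppose that $i<\infty$ and $i\le X$.

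Let $t$ be least with $r_{i-1}\in Z(t,i-1)$. Then $t$ is alive at $i-1$. Moreover $\tau_t\le i-1$. Otherwise $t\ge1$ and steps $t,\dots,i-1$ are all dark, which would put $r_{i-1}$ in $Z(t-1,i-1)$.

By the choice of $i$, we have $r_{\tau_t}\notin U$. So the first window of $t$ is useful. There are two cases.

- The fresh support of $t$ becomes a singleton in $U$ before step $i$. The first window where this happens is useful and contains a hit.
- Otherwise, the window of $t$ with $b<i\le e$ is useful. Step $i$ is a hit if it enters $F$ or announces its target. Given the past and the transition taken, this has probability at least $\beta$.

Therefore $\mathbb P(\text{some step enters }F)\le\mathbb P(X<\infty)+\beta^{-1}\mathbb E[H]$. ∎

*Proof of Proposition 2.* Suppose that $\mathcal P$ has an almost-sure strategy. Let $W$ consist of the supports $B$ such that a single strategy is almost sure from every state of $B$. Since parity is prefix-independent, $W$ is an arena and such strategies are allowed.

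Take an anchor and an almost-sure strategy from it. By weak revelations, there are $R$ and $p'\in R$ such that, with positive probability, $R$ is the set of states visited infinitely often and $p'$ is revealed infinitely often. The largest priority in $R$ is even. It remains to order the anchors of $R$.

Take a maximal sequence of distinct anchors of $R$, each linking to the set of its predecessors. Let $U$ be the set of its elements, and suppose that $U$ misses an anchor $q\in R$. Then Lemma 3 applies.

For some $m$, the following event has positive probability: from time $m$ on, the play stays in $R$ and visits each of its states infinitely often. By Lévy's zero–one law, this event has conditional probability arbitrarily close to 1 after suitable histories ending in $q$ after time $m$. The continuations are allowed from $\{q\}$. They enter $F$ with probability close to 1 and leave $R$ with probability close to 0. This contradicts Lemma 3, so $R$ is good.

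Conversely, take an arena as in the statement. List its good sets as $R_1,\dots,R_m$, and put $R_{m+1}=Q$. The *index* of an anchor is the least $i$ such that it belongs to $R_i$.

For an anchor $p$ of index $i\le m$, consider its link in the order of $R_i$. Choose allowed strategies $\sigma_{p,1},\sigma_{p,2},\dots$ whose gains have infinite sum and whose risks have finite sum. To obtain them, take for each $j$ a strategy with $\mathrm{gain}>2^j\,\mathrm{risk}$ and repeat it $\lceil1/\mathrm{gain}\rceil$ times.

Play $\sigma_{p,n}$ in the $n$-th round that starts at $p$. In rounds that start at an anchor of index $m+1$, play allowed actions uniformly.

Almost surely, only finitely many rounds leave the set $R_i$ given by their starting index. So the index is eventually nonincreasing, and hence eventually equal to some $i$. Almost surely $i\ne m+1$, since uniform play reveals an anchor of smaller index within boundedly many steps, with probability bounded below.

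The play thus eventually stays in the good set $R_i$. Let $p$ be the first anchor, in the order of $R_i$, that starts infinitely many rounds. By Borel–Cantelli, infinitely many of these rounds contain a hit. Only finitely many end at a predecessor of $p$. So the largest priority of $R_i$ is seen infinitely often, and the play is winning. ∎

## B Additional details for Sections 5.2 and 5.3

Fix $W,R,U,p$. A *node* is a word $\nu=wa$ such that:

- $w$ is dark and $a$ is an action;
- all actions of $\nu$ are allowed when starting from $\{p\}$;
- every nonempty prefix of $w$ leads to a support of size at least 2.

Let $g(\nu)$ be the probability, when the actions of $\nu$ are played, of observing $w$ and having the first hit at the next step. Define the *cost*
$$c(\nu)=\sum_s\rho_{\{p\}\cdot\nu s}(\mu_{\nu s}),$$
where $s$ ranges over the signals possible after $\nu$.

**Lemma 4.**

- *(a) For a pure allowed strategy, $\mathrm{gain}=\sum g(\nu)$ and $\sum c(\nu)\lesssim\mathrm{risk}$, where both sums range over the nodes consistent with it.*
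- *(b) Let $Y$ be a nonempty finite set of nodes, consistent with one pure strategy and containing every node that is a prefix of one of its members. Some allowed strategy has $\mathrm{gain}\ge\sum_Yg$ and $\mathrm{risk}\lesssim\sum_Yc$.*

*Proof.* (a) The equality holds by definition. By Lemma 2(a), the nodes with $i$ actions have total cost at most $\beta^{-N}\mathbb P(i\le X\le i+N)$. Sum over $i$.

(b) Follow $Y$. At the first word $\nu s$ with no extension in $Y$, switch to the strategy of Lemma 2(b). This risks at most $|Q|\rho(\mu_{\nu s})$. At the other words $\nu s$, the mass outside $R$ obeys the same bound, since a singleton outside $R$ is not safe. ∎

Gain and risk are linear under mixtures, so links are witnessed by pure strategies.

*Proof of Proposition 3.* Take an arena from Proposition 2 and consider a link. There are finitely many nodes, and gains are at most 1. By Lemma 4(a), a pure strategy with $\mathrm{gain}>K\cdot\mathrm{risk}$, for $K$ large, has zero cost at all its nodes. One of them has $g(\nu)>0$.

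By induction along $\nu$, every support that can follow one of its actions is safe in itself, and hence contained in $R$. Indeed, if the earlier supports are in $R$, then $\mu$ is positive on the whole current support, and $\rho(\mu)=0$ makes that support safe.

In the belief-support MDP, play from $\{p\}$ uniformly among the allowed actions whose successors are all safe in themselves. The supports stay within $R$. With positive probability, the round follows $\nu$ and then meets $F$ or ends in $U$.

Rounds of this MDP end almost surely, since a reachable end component without singletons would contradict weak revelations. The second half of the proof of Proposition 2 now applies to the MDP, with this strategy in place of every $\sigma_{p,n}$. ∎

*Proof of Proposition 4.*

**Step 1: families.** View nodes as words over $A\cup S$. They form a regular language of degree at most $d$. In its trim deterministic automaton, write each accepting run as a simple path with loops inserted at the last state visited in each cycle. The nodes then form finitely many *families*
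$$\nu(n)=u_0v_1^{n_1}u_1\cdots v_k^{n_k}u_k,\qquad k\le d.$$
For $i\ge1$, the words $u_i$ and $v_i$ begin with different symbols, except that $u_k$ may be empty.

The supports, the function $g$ and the entries of $\mu$ are computed by nonnegative weighted automata. Replace each $v_i$ by a power whose matrices have the same zero entries as their squares, moving remainders into $u_{i-1}$. After splitting off small exponents, we may assume that the $n_i$ range over all integers $n_i\ge2$.

Call coordinate $i$ *branching* if $v_i$ begins with a signal. A *tree* is a nonempty finite set of vectors $n$, any two of which first differ at a branching coordinate. Trees are exactly the nonempty finite sets of vectors whose nodes are consistent with one pure strategy.

**Step 2: monomials.** We use the following case of the theorem of Friedland and Schneider (1980). If $M\ge0$ has the same zero entries as $M^2$, then each nonzero entry satisfies $M^n(q,q')\asymp\lambda^nn^e$ for $n\ge1$. Here $\lambda$ is the largest spectral radius of a strongly connected component on a path from $q$ to $q'$, and $e+1$ is the largest number of components of that radius on one such path.

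So, along a family, $g$ and the entries of $\mu_{\nu s}$ are $\asymp$ computable sums of *monomials* $\prod_i\lambda_i^{n_i}n_i^{e_i}$. The supports, and hence the unsafe sets, do not depend on $n$. By Lemma 2(c), all $\lambda_i<1$.

The same holds for the nodes
$$u_0v_1^{n_1}\cdots v_i^{n_i}u_iv_{i+1}^m\,z,$$
where $m\ge1$ and $z$ is a fixed proper prefix of $v_{i+1}$. Since $\rho$ is monotone and homogeneous, the cost of this node is $\lesssim\gamma_1^m$ times its cost for $m=1$, for some $\gamma_1<1$.

For $0\le i\le k$, let $c_i(n_1,\dots,n_i)$ be the total cost of the nodes $u_0v_1^{n_1}\cdots v_i^{n_i}z$, where $z$ is a prefix of $u_iv_{i+1}^2$. Here $v_{k+1}$ is empty, and for $i=0$ the node is just $z$.

For a tree $T$, let $T_i$ be its projection on the first $i$ coordinates. For fixed $i$ and $z$, distinct elements of $T_i$ give distinct nodes. Together with the geometric bound above, this shows that the nodes that are prefixes of some $\nu(n)$, $n\in T$, have total cost $\asymp\sum_i\sum_{T_i}c_i$.

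There are finitely many families, and infinite sums of gains are approximated by finite ones. By Lemma 4, the link therefore holds if and only if some family has, for every $K$, a tree with
$$\sum_{n\in T}g(\nu(n))>K\sum_{i=0}^k\ \sum_{m\in T_i}c_i(m).\tag{4}$$

Up to constants, each $c_i$ is a minimum of finitely many sums of monomials, possibly empty. Colour each vector by a largest monomial of $g$ and by the sums attaining these minima. Restricting $T$ to its most profitable colour loses only a constant factor. Conversely, any such choice bounds $g$ from below and the $c_i$ from above. By trying all choices, we may assume that $g$ is one monomial and each $c_i$ is a sum of monomials.

**Step 3: forms.** For each $i$ and each monomial $f$ of $c_i$, take
$$\log f(x)-\log g(x)-\sum_{j>i,\ j\text{ branching}}h_j.\tag{5}$$
Up to a bounded error, this is a form. We claim that (4) can be satisfied for every $K$ if and only if these forms have a solution with all $x_j\ge2$.

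Suppose $T$ satisfies (4), and draw $x\in T$ with probability proportional to $g$. Non-branching coordinates have surprisal 0. So (5) equals $\log\big(f(m)/G(m)\big)$, where $m=(x_1,\dots,x_i)$ and $G(m)$ is the sum of $g$ over the extensions of $m$ in $T$. The expectation of $f(m)/G(m)$ is $\sum_{T_i}f\big/\sum_Tg<1/K$. Markov's inequality gives a solution.

Conversely, take a random vector for which all the expressions (5) are at most $-K$, outside an event $E$ of probability at most $2^{-k-1}$. Call a prefix $m$ of length $i$ *sound* if it has positive probability and $\mathbb P(E\mid m)\le2^{i-k-1}$. The empty prefix is sound, and sound vectors of length $k$ lie outside $E$. By Markov's inequality, the sound one-step extensions of a sound prefix have conditional probability at least $1/2$.

Build a tree $T$ by keeping all sound extensions at branching coordinates and one sound extension at the others. For $m\in T_i$ and a monomial $f$ of $c_i$,
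$$G(m)\ \ge\ 2^Kf(m)\sum_{n\in T\text{ extending }m}\ \ \prod_{j>i,\ j\text{ branching}}2^{-h_j(n)}\ \ge\ 2^{K-k}f(m).$$
Summing over $m$ and $f$ proves the claim.

It remains to remove the constraints $x_j\ge2$. If $x_j$ does not tend to $+\infty$ in probability, then along a subsequence it takes one fixed value with probability bounded below. Conditioning on this value preserves solutions, by property (iii) in Appendix C. So we try every set of coordinates to be held constant, delete their terms, and add the form $-x_j$ for each remaining coordinate. Conversely, a solution of such a system yields one with all $x_j\ge2$: set the deleted coordinates to 2 and condition on the others being at least 2. ∎

## C Solving systems of forms

We write $x_{<i}$ for $(x_1,\dots,x_{i-1})$, and $O_P(1)$ for a sequence bounded in probability.

Let $\kappa(\cdot\mid x_{<i})$ be nonnegative with total mass at most 1. Then
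$$\mathbb P\big(h_i>-\log\kappa(x_i\mid x_{<i})+m\big)\le2^{-m},\tag{6}$$
because each value of $x_i$ concerned has conditional probability less than $2^{-m}\kappa(x_i\mid x_{<i})$. This is the competitive optimality of the Shannon code (Cover and Thomas 2006, Chapter 5). It has three consequences.

- (i) $h_i\le2\lg x_i+O_P(1)$. Take $\kappa$ proportional to $(1+|x_i|)^{-2}$.
- (ii) Conditioning on a function of $x_{<i}$ instead of $x_{<i}$ decreases $h_i$ by at most $O_P(1)$.
- (iii) Conditioning a solution on events of probability bounded away from 0 gives a solution.

For (ii) and (iii), take $\kappa$ to be the new conditional law.

*Proof of Proposition 5.* The empty system has a solution. A nonempty system without variables has none. Let $\Sigma$ be a nonempty system in $k\ge1$ variables.

**Step 1: choosing a direction.** Call $\xi\in\mathbb R^k\setminus\{0\}$ *admissible* if $\ell\cdot\xi\le0$ for the linear part $\ell$ of every form. Let $j$ be the first index with $\xi_j\ne0$, and scale so that $|\xi_j|=1$.

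The system $\Sigma_\xi$ has variables $z_i$ for $i\ne j$, and a variable $y$ in position $j$. It contains the forms
$$-y\qquad\text{and}\qquad\lg z_i-y\quad(i\ne j).\tag{7}$$
For each form of $\Sigma$ with $\ell\cdot\xi=0$, it also contains
$$\sum_{i\ne j}\ell_iz_i+\sum_{i:\,\xi_i=0}e_i\lg z_i+\Big(\sum_{i:\,\xi_i\ne0}e_i-b_j\Big)y-\sum_ib_ih_i.\tag{8}$$
We claim that $\Sigma$ has a solution if and only if $\Sigma_\xi$ has one for some admissible $\xi$.

Take a solution of $\Sigma$. By (i), $\|x\|\to\infty$ in probability. Pass to a subsequence along which the law of $x/\|x\|$ converges, and let $\xi$ point towards an element of the support of the limit law. By (iii) and a diagonal argument, we may condition on shrinking neighbourhoods of this direction. Then $x=t\xi+o(t)$, where $t=|x_j|$. By (i), $\xi$ is admissible.

Put $y=\lfloor\log t\rfloor$ and $z_i=x_i-\lfloor t\xi_i\rfloor$. The forms (7) tend to $-\infty$, and $\lg x_i=y+O(1)$ whenever $\xi_i\ne0$. The surprisals $h'_i$ of the new vector satisfy:

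- $h_i=h_i'$ for $i<j$;
- $h_j\le h_j'+y+O_P(1)$, by (6) with $\kappa=2^{-y}\,\mathbb P(y\mid x_{<j})$;
- $h_i\le h'_i+O_P(1)$ for $i>j$, by (ii), since $z_i$ is $x_i$ shifted by a function of $x_{<i}$.

So each form (8) is at most the original form plus $O_P(1)$, and $\Sigma_\xi$ has a solution.

Conversely, take a solution of $\Sigma_\xi$. By (iii) we may assume $y\ge0$. Given $y$, draw an integer $t$ uniformly in $[2^y,2^{y+1})$, independently of the $z_i$. Put $x_j=t\xi_j$ and $x_i=z_i+\lfloor t\xi_i\rfloor$.

This adds $y$ to the $j$-th surprisal and leaves the others unchanged. By (7), $t\to\infty$ and $z_i=o(t)$ in probability. Forms with $\ell\cdot\xi=0$ equal (8) up to $O_P(1)$. The other forms are at most $t\,\ell\cdot\xi+o(t)$, which tends to $-\infty$. This proves the claim.

**Step 2: removing a variable.** Call the variable $y$ in position $j$ *removable* if every form involving $y$ or $h_j$ has one of two shapes:

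- $y+\lambda$, with $\lambda$ linear in the earlier variables;
- $\chi-y-bh_j$, with $b\in\{0,1\}$ and $\chi$ free of $y$ and $h_j$.

In that case, delete $y$ and replace these forms by all the sums $\chi+\lambda$. We show that this preserves the existence of a solution.

Given a solution with $y$, apply (6) with $\kappa=2^{y+\lambda}$ on the integers $y\le-\lambda-1$. This gives $y+h_j+\lambda\le O_P(1)$. Hence $\chi+\lambda\le\chi-y-bh_j+O_P(1)$. By (ii), forgetting $y$ then gives a solution of the new system.

Given a solution without $y$, put $y=\lfloor-\max\lambda\rfloor-K$, where the maximum ranges over the forms of the first shape. Let the integer $K$ tend to infinity slowly enough along the sequence. If there is no form of the first shape, let $y$ be a sufficiently large constant for each random vector. In both cases $y$ is determined by the earlier variables, so the other surprisals are unchanged and all forms tend to $-\infty$.

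**Step 3: termination.** Define the *rank* $r_i$ of $x_i$ as the least $m\in\{0,\dots,i-1\}$ such that every form containing $\lg x_i$ is $\lg x_i$ plus a linear combination of $x_1,\dots,x_m$. If there is no such $m$, put $r_i=i+1$.

By (7) and (8), the ranks $r_i'$ in $\Sigma_\xi$ satisfy
$$r_i'\le j\quad\text{if }i\le j\text{ or }\xi_i\ne0,\qquad\qquad r'_i\le\max(r_i,j)\quad\text{otherwise}.$$

Suppose that some $i$ with $\xi_i\ne0$ has $r_i>j$. Then the potential $\sum_i(k+1)^{r_i}$ strictly decreases from $\Sigma$ to $\Sigma_\xi$. Indeed, that term drops by at least $k(k+1)^j$, and each of the other $k-1$ terms rises by at most $(k+1)^j$.

Suppose instead that $r_i\le j$ whenever $\xi_i\ne0$. A form containing such a term $\lg x_i$ is $\lg x_i$ plus a linear combination of $x_1,\dots,x_j$. If it survives in $\Sigma_\xi$, then $\ell\cdot\xi=0$ forces $\ell_j=0$, so it becomes $y+\lambda$. Every other surviving form becomes $\chi-b_jy-b_jh_j$, and the forms (7) have the second shape. So $y$ is removable, and Step 2 reduces the number of variables.

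In both cases, the pair consisting of the number of variables and the potential decreases lexicographically. The recursion therefore terminates.

**Step 4: effectiveness.** The system $\Sigma_\xi$ depends only on the signs of the coordinates $\xi_i$ and of the products $\ell\cdot\xi$. We must list the sign patterns that occur in the arrangement of the hyperplanes $\xi_i=0$ and $\ell\cdot\xi=0$.

Each closed cell is a pointed cone generated by rays of the arrangement. So the patterns that occur are those of sums of rays without conflicting signs. Each ray is spanned, up to sign, by the cofactor vector of $k-1$ independent normals. Its pattern is therefore given by the signs of $k\times k$ determinants of normals.

All entries of these determinants, including 0 and 1, are logarithms of positive algebraic numbers. Pad each determinant to size $d$ with an identity block and ask the oracle whether it vanishes. If it does not, compute its sign numerically. ∎
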